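\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Short proofs of the stability and emergence of synchronization in noisy excitatory integrate and fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite, fully-connected, excitatory networks of leaky integrate and fire neurons with supra-threshold drive and Brownian noise. Guiraud and Tanr\'e gave lower bounds on the probability that such a network stays synchronized under small noise, and on the probability that a large enough network becomes synchronized. We give short proofs of both bounds, with the same constants. The first comes from one supermartingale. The second, for which the reset and initial potentials must share a lower bound, comes from counting spikes rather than firing times. The same count gives a bound for smaller networks, whose size is linear rather than quadratic in the inverse of the weakest interaction.
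\end{abstract}

\section{Introduction}

In an excitatory neural network, each spike brings the other neurons closer to their threshold. One spike can therefore start a cascade, and the network is synchronized when the cascade reaches every neuron.

For deterministic networks, \citet{MS} proved synchronization from almost every initial state when the interactions are all equal. For unequal interactions, \citet{CG} and \citet{C} proved it from every initial state when the network is large. They rely on two observations, which we also use: a neuron that has received enough kicks must spike, and a large enough group of simultaneous spikes carries the whole network with it. A pigeonhole argument on the firing times links the two. If $p$ kicks suffice to make a neuron spike, it requires about $p^2$ neurons.

In presence of noise, repeated total firing was studied by \citet{NKKC} for Poisson inputs, and cascades in the mean-field limit by \citet{DIRT}. For finite networks with Brownian noise, \citet{GT} obtained two results. They derive the stability of the synchronized state from the Freidlin--Wentzell principle and the solution of a variational problem. For the emergence of synchronization, they combine the pigeonhole argument with tail estimates, which are propagated by induction over the firing times and then used conditionally on the size of a cascade. This route is delicate, because the firing times depend on the noise: at those times the potentials need be neither Gaussian nor independent.

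In the present paper we prove both results by shorter arguments. Stability follows from It\^o's formula for the difference of two potentials. For emergence, we look at the network at a single instant, that of its $k$-th spike. Fewer than $k$ neurons have spiked earlier. All the others receive their $k$-th kick at this instant, so they are likely to spike together, and then they carry the early ones with them. There is no pigeonhole step, no propagation of estimates and no conditioning on a cascade. The dependence on the noise is handled by noting that a neuron which has not yet spiked can be deleted without affecting the others. This leave-one-out device is familiar for particle systems; see for instance \citet{FS}. The remaining tools are classical: a scale function, an exponential Lyapunov function, and the comparison of a square with a disc.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. The proofs are in Section~\ref{sec:proofs}, except for an exit probability computed in the Appendix.

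\section{Model}\label{sec:model}

The model is that of \citet{GT}. The neurons are labelled by $I=\{1,\dots,N\}$. We take $N\geq2$, since a single neuron is always synchronized. In the sub-threshold regime, all the potentials are below $\theta$ and
\[
dV^i(t)=-\gamma\,(V^i(t)-\beta)\,dt+\sqrt{\varepsilon}\,dW^i_t ,
\]
where $\gamma>0$, $\varepsilon>0$, $\beta>\theta$, and the $W^i$ are independent Brownian motions. The initial potentials lie in $[\alpha,\theta)$ and are independent of the noise.

The firing regime occurs at the successive times $0<\tau_1<\tau_2<\cdots$ at which a potential reaches $\theta$. These times are almost surely finite. A spike of neuron $j$ gives neuron $i$ a kick $H_{ji}$, and we assume
\[
m:=\min_{i,j}H_{ji}>0 .
\]
The set $J(n)$ of neurons spiking at $\tau_n$ is built as follows. Start from the set $J$ of neurons with $V^i(\tau_n-)=\theta$. Add to $J$ every $i$ such that $V^i(\tau_n-)+\sum_{j\in J}H_{ji}\geq\theta$, and repeat until $J$ stops growing. Each neuron of $J(n)$ emits one spike and is reset to $V_r<\theta$. For the others,
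\[
V^i(\tau_n)=V^i(\tau_n-)+\sum_{j\in J(n)}H_{ji}<\theta .
\]
We use the dimensionless parameters
\[
\lambda=m\sqrt{\frac{2\gamma}{\varepsilon}},\qquad
p=\frac{\theta-\alpha}{m},\qquad
q=\frac{\beta-\theta}{m},\qquad
r=\frac{\theta-V_r}{m}.
\]

\section{Results}\label{sec:results}

Let $S_n=\{J(n)=I\}$ be the event that the network is synchronized at $\tau_n$, and let $BS_n=S_1\cup\dots\cup S_n$. We begin with stability. The second assertion below is Theorem~3.1 of \citet{GT}, with an explicit $\varepsilon_0$.

\begin{theorem}\label{th:stab}
Let $K=\binom N2\frac{\beta-V_r}{\beta-\theta}$. For every $\varepsilon>0$ and $n\geq1$,
\[
\PP(S_{n+1}\mid S_n)\geq1-K\exp\left(-\frac{\gamma m^2}{3\varepsilon}\right).
\]
In particular, for $\varepsilon\leq\varepsilon_0:=\gamma m^2/(12\log K)$,
\[
\PP(S_{n+1}\mid S_n)\geq\left(1-\exp\left(-\frac{\gamma m^2}{4\varepsilon}\right)\right)^N .
\]
\end{theorem}

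We turn to the emergence of synchronization, which is their Theorem~3.2. We write $\Phi$ for the standard Gaussian distribution function and $x_+=\max\{x,0\}$.

\begin{theorem}\label{th:sync}
Assume $V_r\geq\alpha$ and $N\geq p(p+2)$. For every $\varepsilon>0$ and every integer $n\in[p,N/p]$,
\begin{equation}\label{eq:sync}
\PP(BS_n)\geq\Big(1-N\Phi\big(-\lambda\min\{n-p,q\}\big)\Big)_+
\Big(1-\Phi\big(-\lambda(\tfrac Nn-p)\big)-n\Phi(-\lambda)\Big)_+^N .
\end{equation}
\end{theorem}

On the way we obtain the following bound, which does not need the quadratic condition on $N$.

\begin{theorem}\label{th:linear}
Assume $V_r\geq\alpha$. For every $\varepsilon>0$ and every integer $k$ with $p\leq k\leq N-p$,
\[
\PP(BS_k)\geq\Big(1-N\Phi\big(-\lambda\min\{k-p,q+1\}\big)\Big)_+\big(1-e^{-\lambda^2}\big)^{k-1}.
\]
\end{theorem}

If $N\geq2p+1$, we may take $k=\lfloor p\rfloor+1$. The network then synchronizes within its first $k$ firing times with a probability that tends to $1$ as $\varepsilon\to0$.

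\begin{remark}
The condition $V_r\geq\alpha$ is implicit in \citet{GT}, where it is used in the proof of Lemma~5.3. Without it \eqref{eq:sync} is false. Take $N=6$, $n=2$, $H_{ji}=m$, $p=3/2$, $q=1$ and $r=10$. Start one neuron at $\theta-m/10$ and the others at $\alpha$. With probability tending to $1$ as $\varepsilon\to0$, the first neuron spikes alone at $\tau_1$, and is still below $\theta-5m$ just before $\tau_2$. Thus $\PP(BS_2)\to0$, while the right side of \eqref{eq:sync} tends to $1$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We measure time in units of $1/\gamma$ and work with the distances to the threshold, $X^i=(\theta-V^i)/m$. After renaming the Brownian motions, the sub-threshold equation becomes
\begin{equation}\label{eq:X}
dX^i=-(X^i+q)\,dt+\frac{\sqrt2}{\lambda}\,dW^i .
\end{equation}
Each $X^i$ starts in $(0,p]$ and stays positive. It is reset to $r$ when neuron $i$ spikes. At any other firing time, it drops by at least the number of spikes emitted. We put
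\[
g(x)=\Phi(-\lambda x),\qquad c=\lceil p\rceil\geq1 .
\]

\subsection{Proof of Synchronization (Th.~\ref{th:sync} and~\ref{th:linear})}

Number the individual spikes in chronological order, breaking ties by the labels of the neurons. Fix an integer $k$ with $1\leq k\leq N-c$, and let $T$ be the time of the $k$-th spike. Then $T$ is one of $\tau_1,\dots,\tau_k$.

It is convenient to give a neuron a new noise at each reset. Let $W^1,\dots,W^N,B^1,B^2,\dots$ be independent Brownian motions, independent of the initial state. Neuron $i$ is driven by $W^i$ until its first spike. The neuron which emits the $j$-th spike, at time $\sigma$ say, is then driven by $B^j_{t-\sigma}$ until it spikes again. This does not change the law of the network. Indeed, by the strong Markov property, at each firing time the unused parts of these processes are independent Brownian motions, independent of the past.

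The first lemma concerns the neurons which have not spiked. Let $E_i$ be the event that neuron $i$ emits no spike in $[0,T]$. Let $\mathcal G_i$ be the $\sigma$-field generated by the initial state and all the Brownian motions except $W^i$.

\begin{lemma}\label{lem:silent}
If $y\geq0$ satisfies
\begin{equation}\label{eq:y}
(q+1)(1-u)+(k-p)u\geq y\sqrt{1-u^2}\qquad\forall u\in[0,1],
\end{equation}
then $\PP(E_i\mid\mathcal G_i)\leq g(y)$.
\end{lemma}

\begin{proof}
Run the network without neuron $i$, using the same initial values and Brownian motions, and let $T_i\in(0,\infty)$ be the time of its $k$-th spike. This time is $\mathcal G_i$-measurable. The two networks have the same spikes as long as $i$ does not spike, so $T=T_i$ on $E_i$. Put
\[
u=e^{-T_i},\qquad Z(t)=\frac{\sqrt2}{\lambda}\int_0^te^{-(t-s)}\,dW^i_s .
\]
On $E_i$, neuron $i$ has received at least $k$ kicks by time $T$. Each retains at least a fraction $u$ of its size, and one of them arrives at $T$ itself. Solving the linear equation \eqref{eq:X}, we get
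\[
0<X^i(T)\leq(p+q)u-q-(k-1)u-1+Z(T_i).
\]
Hence $E_i$ implies $Z(T_i)>(q+1)(1-u)+(k-p)u\geq y\sqrt{1-u^2}$. The process $Z$ is independent of $\mathcal G_i$. So, given $\mathcal G_i$, the variable $Z(T_i)$ is centered Gaussian with variance $(1-u^2)/\lambda^2$, and the bound follows.
\end{proof}

The second lemma concerns the neurons which have been reset. Let $Y^j$ solve \eqref{eq:X} with the noise $B^j$ and $Y^j(0)=r$, without kicks or resets. Since $V_r\geq\alpha$, we have $0<r\leq c$.

\begin{lemma}\label{lem:exit}
The process $Y^j$ reaches $0$ before $c+1$ with probability at least $1-e^{-\lambda^2}$.
\end{lemma}

The proof is the scale function computation given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $G$ be the event that $Y^1,\dots,Y^{k-1}$ all reach $0$ before $c+1$. We claim that if $G$ occurs and no $E_i$ does, then the network is synchronized at $T$.

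Every neuron spikes in $[0,T]$, and at most $k-1$ spikes occur before $T$. So at least $N-k+1\geq c+1$ neurons spike at $T$. Suppose that neuron $i$ does not. Its last spike then has a number $j\leq k-1$ and occurs at a time $\sigma<T$. Kicks only lower $X^i$, so
\[
0<X^i(t)\leq Y^j(t-\sigma)\qquad\forall t\in[\sigma,T).
\]
On this interval $Y^j$ has not reached $0$, and therefore it has not reached $c+1$. Thus $X^i(T-)\leq c+1$. The kicks received at $T$ give $X^i(T)\leq0$, a contradiction which proves the claim.

The event $G$ belongs to every $\mathcal G_i$, so Lemma~\ref{lem:silent} gives $\PP(G\cap E_i)\leq g(y)\PP(G)$. The $Y^j$ are independent, so Lemma~\ref{lem:exit} gives $\PP(G)\geq(1-e^{-\lambda^2})^{k-1}$. Consequently, under \eqref{eq:y},
\begin{equation}\label{eq:main}
\PP(BS_k)\geq\big(1-Ng(y)\big)_+\big(1-e^{-\lambda^2}\big)^{k-1}.
\end{equation}
If $k\geq p$, then $y=\min\{k-p,q+1\}$ satisfies \eqref{eq:y}. For an integer $k$, the conditions $k\leq N-c$ and $k\leq N-p$ are equivalent, and the theorem follows.
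\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sync}]
It only remains to compare constants. Put
\[
a=Ng(\min\{n-p,q\}),\qquad b=g(N/n-p)+ng(1).
\]
We may assume $a<1$ and $b<1$, and we must show that $\PP(BS_n)\geq(1-a)(1-b)^N$. We apply \eqref{eq:main} with $k=\min\{n,N-c\}$, for which $BS_k\subset BS_n$.

\smallskip\noindent
\emph{The first factor can be made at least $(1-a)(1-b)$.} If $k=n$, take $y=\min\{n-p,q\}$; the factor equals $1-a$. This covers all $p\geq2$, because then $n\leq N/2$ and $p\leq N/2$.

Suppose now that $k=N-c<n$, so that $c\in\{1,2\}$. Then $n\geq N-1$. Also $N<n+p$, which gives $N/n-p\leq1$. Hence $b\geq Ng(1)$. Next, $N\geq2c$, since $p>1$ forces $N>3$. If $N>2c$, then $k-p\geq1$. If $N=2c$, then $p\leq\sqrt{N+1}-1$ gives $k-p\geq2-\sqrt3$ for $N=2$, and $k-p\geq3-\sqrt5$ for $N=4$. In all cases $k-p\geq2-\sqrt3$. With $y=\min\{1,q\}$, the left side of \eqref{eq:y} is therefore at least
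\[
2y(1-u)+(2-\sqrt3)\,yu=y\,(2-\sqrt3\,u)\geq y\sqrt{1-u^2},
\]
by the Cauchy--Schwarz inequality. For this $y$, we have $1-Ng(y)\geq1-\max\{a,b\}\geq(1-a)(1-b)$.

\smallskip\noindent
\emph{The second factor is at least $(1-b)^{N-1}$.} This is clear if $k=1$, so let $n\geq k\geq2$. The square $[-\lambda,\lambda]^2$ lies in the centered disc of radius $\sqrt2\lambda$. Comparing their standard Gaussian measures gives $(1-2g(1))^2\leq1-e^{-\lambda^2}$. Since $4(k-1)\leq k^2\leq n(N-1)$, we obtain
\[
\big(1-e^{-\lambda^2}\big)^{k-1}\geq\big(1-2g(1)\big)^{n(N-1)/2}\geq\big(1-ng(1)\big)^{N-1}\geq(1-b)^{N-1},
\]
where the middle step is Bernoulli's inequality with exponent $n/2$.
\end{proof}

\subsection{Proof of Stability (Th.~\ref{th:stab})}

By the strong Markov property at $\tau_n$, it is enough to bound $\PP(S_1)$ when all the $X^i$ start at $r$. We stop these processes at $\tau_1$, keeping their values before the kicks and resets. One of them is then at $0$. If $S_1$ fails, another is above $1$, so $|X^i-X^j|>1$ at $\tau_1$ for some pair $i<j$.

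Fix such a pair of indices. The difference $D=X^i-X^j$ starts at $0$ and has drift $-D$ and diffusion coefficient $2/\lambda$. Put
\[
w=\frac{\lambda^2D^2}{6},\qquad M=e^{w}+\frac{X^i}{q}.
\]
By It\^o's formula, the drift of $M$ before $\tau_1$ is
\[
\frac23(1-w)e^{w}-\frac{X^i+q}{q}\leq\frac23-1<0 .
\]
So $M$ is a nonnegative local supermartingale, and Fatou's lemma gives $\mathbb E\,M_{\tau_1}\leq M_0=1+r/q$. Markov's inequality and a sum over the pairs yield
\[
1-\PP(S_1)\leq\binom N2\Big(1+\frac rq\Big)e^{-\lambda^2/6}=K\exp\left(-\frac{\gamma m^2}{3\varepsilon}\right).
\]
For $\varepsilon\leq\varepsilon_0$, the right side is at most $\delta:=\exp(-\gamma m^2/(4\varepsilon))$, and $1-\delta\geq(1-\delta)^N$. \qed

\appendix
\section{Exit Probability for the Ornstein--Uhlenbeck Process}

We prove Lemma~\ref{lem:exit}. The scale function $s(x)=\int_0^xe^{\lambda^2(z+q)^2/2}\,dz$ satisfies $\lambda^{-2}s''=(x+q)s'$. Hence $s(Y^j)$, stopped when $Y^j$ leaves $(0,c+1)$, is a bounded martingale. The probability of leaving through $c+1$ is therefore $s(r)/s(c+1)\leq s(c)/s(c+1)$.

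The probability density $s'/s(c)$ on $[0,c]$ is increasing, so its mean is at least $c/2\geq1/2$. By Jensen's inequality,
\[
\frac{s(c+1)}{s(c)}\geq\int_0^c\frac{s'(z+1)}{s(c)}\,dz
=\int_0^ce^{\lambda^2(z+q+1/2)}\,\frac{s'(z)}{s(c)}\,dz\geq e^{\lambda^2},
\]
which is the required bound. \qed

\end{document}
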